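# On the Secrecy Capacity of Nondegraded MIMO Wiretap Channels: Convex Reformulation and Numerical Methods with Channel-Independent Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of the secrecy capacity and of an optimal transmit covariance for the Gaussian multiple-input multiple-output (MIMO) wiretap channel under sum, per-antenna and interference power constraints. Mukherjee, Ottersten and Tran gave a convex reformulation for degraded channels and, for general channels, two iterative methods without convergence rates. We show that for every channel the problem is equivalent to maximizing a differentiable concave function of one weight matrix. We then obtain error bounds that depend on neither the channel matrices nor the power budgets. First, we propose a single-loop method that performs one closed-form water-filling per iteration and has no tuning parameter. After $n$ iterations it returns a feasible covariance within $(r+\kappa)\ln(1+n)/n$ nats of capacity, where $r$ is the smallest number of antennas at a node and $\kappa$ is the total rank of the constraints. Second, we prove the bound $r\ln(1+n)/n$ for the difference of convex functions algorithm started at zero, and for the partial best response algorithm. Under a sum power constraint, all three bounds are tight up to a logarithmic factor. Third, we accelerate the difference of convex functions algorithm to an error of $O(r^2/n^2)$.

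*Index Terms* – MIMO, wiretap channel, secrecy capacity, convex reformulation, water-filling, convergence rate.

## I. Introduction

Wyner's wiretap channel (WTC) [2] models confidential communication in the presence of an eavesdropper. For the Gaussian MIMO WTC, the secrecy capacity is the maximum of a difference of two log-determinants over the transmit covariance [3]–[5]. A closed form is known under a matrix power constraint [6]. Under a sum power constraint (SPC), per-antenna power constraints (PAPC) or interference power constraints (IPC), the maximum is generally found numerically. The difficulty is that the objective is not concave unless the channel is degraded.

One line of work uses the minimax expression of [3], [4]. Loyka and Charalambous [7] solved it by a globally convergent barrier method, and Dong, Loyka and Li [8] extended this method to IPC. Each step solves a Newton system whose dimension is quadratic in the number of antennas. Moreover, a saddle point need not give an optimal covariance, so [8] adds an outer bisection.

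A second line linearizes the eavesdropper's rate. This gives the alternating optimization of Li *et al.* [9], which is the difference of convex functions algorithm (DCA). It was noted in [8] that the gap between such methods and the global optimum was unknown.

Our starting point is the paper of Mukherjee, Ottersten and Tran [1]. They gave a convex reformulation for degraded channels [1, Lemma 1]. For general channels they studied an accelerated DCA (ADCA), whose limit points are critical under a strict concavity assumption [1, Lemma 2], and a partial best response algorithm (PBRA) for the minimax problem [1, Lemma 5]. Both methods solve a convex program in each iteration, and neither comes with a rate.

Mukherjee *et al.* [10] later showed that, under the SPC alone and with positive capacity, the stationary point is unique. For related log-determinant problems, Yao and Jiang [11] proved linear convergence of the DCA under a Polyak–Łojasiewicz condition, and Jiao *et al.* [12] developed Blahut–Arimoto iterations for Gaussian broadcast channels. Salek and Hayashi [13] obtained an $O(1/n)$ bound for finite-alphabet WTCs that are less noisy. To our knowledge, no error bound that is uniform over channels and powers has been published for an iterative method on the Gaussian MIMO WTC.

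Our contributions, none of which assumes degradedness, are as follows.

- We give a convex reformulation for every channel (Theorem 2). Its objective is evaluated by an ordinary MIMO rate maximization with a linear price, and its solution always yields an optimal covariance. It also shows that stationary points are globally optimal under any combination of SPC, PAPC and IPC.
- We propose a water-filling method with no inner loop, step size or search for multipliers. Its output is always feasible, and its error bound depends only on the dimensions (Theorem 4).
- We prove global rates for the DCA and the ADCA (Theorem 5). We also give a method that reaches error $\epsilon$ with $O(r/\sqrt\epsilon)$ DCA subproblems (Theorem 6).
- We prove a channel-independent rate for the PBRA and recover a near-optimal covariance from its iterates in closed form (Theorem 7).

The analysis rests on one inequality (Lemma 1). It combines channel enhancement [14], [5] with Fischer's determinant inequality. The telescoping arguments are in the tradition of Arimoto [16] and of relatively smooth optimization [17]; see [18] for the Bregman view of the DCA.

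*Notation:* $|A|$ is the determinant and $A^\dagger$ the conjugate transpose of $A$, and $[x]_+=\max(x,0)$. For Hermitian matrices, $\succeq$ is the semidefinite order and $\langle A,B\rangle=\operatorname{tr}(AB)$. For $U,\Omega\succ0$ we write
$$D(U,\Omega)=\operatorname{tr}(\Omega^{-1}U-I)-\ln|\Omega^{-1}U|\ge0,\qquad \|E\|_\Omega=\|\Omega^{-1/2}E\Omega^{-1/2}\|_F .$$

## II. System Model

Alice, Bob and Eve have $N_t$, $N_r$ and $N_e$ antennas, and $r=\min(N_t,N_r,N_e)$. Bob and Eve observe
$$y_b=H_bx+z_b,\qquad y_e=H_ex+z_e,$$
where $H_b,H_e$ are known complex matrices and $z_b,z_e\sim\mathcal{CN}(0,I)$. For an input covariance $X\succeq0$, put
$$\Sigma(X)=I+H_eXH_e^\dagger,\qquad f_b(X)=\ln|I+H_bXH_b^\dagger|,\qquad f_e(X)=\ln|\Sigma(X)|,$$
and $C_s(X)=f_b(X)-f_e(X)$. The secrecy capacity in nats is [3]–[5], [8]
$$C_s=\max_{X\in\mathcal X}C_s(X).\tag{1}$$
We denote a maximizer by $X^*$ and put $\Omega^*=\Sigma(X^*)^{-1}$.

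The feasible set of main interest is
$$\mathcal X=\{X\succeq0:\ \operatorname{tr}(W_lX)\le P_l,\ l=1,\dots,L\},\tag{2}$$
where $P_l>0$, $0\ne W_l\succeq0$ and $\sum_lW_l\succ0$. Let $k_l=\operatorname{rank}W_l$ and $\kappa=\sum_lk_l$. The usual constraints have this form.

- The SPC has $W_l=I$ and contributes $N_t$ to $\kappa$.
- The PAPC have $W_l=e_ie_i^\dagger$, with $e_i$ the $i$th unit vector, and together contribute $N_t$.
- An IPC has $W_l=H_l^\dagger H_l$, with $H_l$ the channel to a primary receiver. It contributes at most that receiver's number of antennas.

Outside Section IV we need only that $\mathcal X$ is *admissible*. This means that it is a compact convex set of positive semidefinite matrices, that it contains a positive definite matrix, and that $0\preceq Y\preceq X\in\mathcal X$ implies $Y\in\mathcal X$. The set (2) is admissible.

## III. Convex Reformulation for General MIMO Wiretap Channels

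### A. A Water-Filling Inequality

For a price matrix $\Gamma\succeq0$, consider the problem
$$\max_{X\succeq0}\ f_b(X)-\langle\Gamma,X\rangle.\tag{3}$$
If $\Gamma\succ0$, take an eigendecomposition $\Gamma^{-1/2}H_b^\dagger H_b\Gamma^{-1/2}=V\operatorname{diag}(\sigma_i)V^\dagger$. Then (3) has the standard water-filling solution
$$\mathrm{WF}(\Gamma)=\Gamma^{-1/2}V\operatorname{diag}\big([1-1/\sigma_i]_+\big)V^\dagger\Gamma^{-1/2},\tag{4}$$
where modes with $\sigma_i=0$ receive no power. The next lemma sharpens the tangent bound at a solution of (3) and separates the contributions to the price.

**Lemma 1.** *Let $\Gamma=\Lambda+\sum_iG_i^\dagger\Theta_i^{-1}G_i$ with $\Lambda\succeq0$ and $\Theta_i\succ0$, and let $X$ solve (3). Then $G_iXG_i^\dagger\prec\Theta_i$ and $\operatorname{rank}(G_iXG_i^\dagger)\le\min(N_t,N_r)$. Moreover, for every $Y\succeq0$,*
$$f_b(Y)-f_b(X)\le\sum_i\ln\frac{|\Theta_i+G_i(Y-X)G_i^\dagger|}{|\Theta_i|}+\langle\Lambda,Y-X\rangle.\tag{5}$$

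*Proof:* See Appendix A. ∎

### B. The Reformulation

For an $N_e\times N_e$ matrix $\Omega\succ0$, define
$$\psi(\Omega,X)=f_b(X)+\ln|\Omega|-\langle\Omega,\Sigma(X)\rangle+N_e,\qquad g(\Omega)=\max_{X\in\mathcal X}\psi(\Omega,X).\tag{6}$$
We call any maximizer in (6) a *response* to $\Omega$. Finding a response is the convex subproblem solved in each iteration of the DCA.

The function $\psi$ is the one used in [9], and $g$ is the dual objective in the sense of Toland [15]. It is the sum of the concave function $\ln|\Omega|$ and a maximum of affine functions, so its concavity is not apparent from the definition.

**Theorem 2.** *For all $H_b,H_e$ and every admissible $\mathcal X$, the following statements hold.*

*(a) The function $g$ is concave and differentiable, with $\nabla g(\Omega)=\Omega^{-1}-\Sigma(X)$ for any response $X$ to $\Omega$. For all $U\succ0$,*
$$0\le g(\Omega)+\langle\nabla g(\Omega),U-\Omega\rangle-g(U)\le D(U,\Omega).\tag{7}$$

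*(b) Every response $X$ to $\Omega$ satisfies $C_s(X)\ge g(\Omega)$, $H_eXH_e^\dagger\prec\Omega^{-1}$ and $\operatorname{rank}(H_eXH_e^\dagger)\le r$.*

*(c) Problem (1) is equivalent to the convex problem*
$$\boxed{C_s=\max_{\Omega\succ0}\ g(\Omega).}\tag{8}$$
*The maximum is attained at $\Omega^*$, and every response to a maximizer of $g$ solves (1).*

*(d) If $X\in\mathcal X$ and $\langle\nabla C_s(X),Y-X\rangle\le0$ for all $Y\in\mathcal X$, then $X$ solves (1).*

*Proof:* See Appendix B. ∎

Convexity of $\mathcal X$ alone would not suffice. For $H_b=0$, $H_e=I_2$ and $\mathcal X=\{\operatorname{diag}(t,1-t):0\le t\le1\}$, the function $g$ has exactly two maximizers and so is not concave.

### C. Recovering a Covariance from an Average

Two of the methods below average their iterates. Since $C_s(X)$ is not concave, the average needs one more closed-form step.

Given $S\succeq0$, put $A_S=S^{1/2}H_b^\dagger H_bS^{1/2}$ and $B_S=S^{1/2}H_e^\dagger H_eS^{1/2}$. Choose an invertible $T$ with
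$$T^\dagger(I+B_S)T=I,\qquad T^\dagger(I+A_S)T=\operatorname{diag}(\phi_i).$$
Let $\Pi$ be the orthogonal projector onto the span of the columns of $T$ with $\phi_i>1$, and define
$$\mathcal E(S)=S^{1/2}\Pi S^{1/2}.\tag{9}$$
Then $0\preceq\mathcal E(S)\preceq S$. This is the covariance found by Bustin *et al.* [6] for the matrix constraint $X\preceq S$.

We also use the minimax objective of [3], [4]. Let $H=[H_b^\dagger,H_e^\dagger]^\dagger$ and
$$\mathcal K=\left\{K=\begin{bmatrix}I&\bar K\\ \bar K^\dagger&I\end{bmatrix}\succ0\right\},\qquad f(K,X)=\ln|K+HXH^\dagger|-\ln|K|-f_e(X).$$
It has three known properties [1], [3], [4].

- (F1) $f(K,X)\ge C_s(X)$, because $H^\dagger K^{-1}H\succeq H_b^\dagger H_b$.
- (F2) $f(K,X)+\ln|K|$ is jointly concave in $K\in\mathcal K$ and $X\succeq0$, because it is the log-determinant of a Schur complement of $K+HXH^\dagger$.
- (F3) $f(K,X)$ is convex in $K$.

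The following lemma is essentially contained in [3]–[6]. We prove it because we need the rank condition and singular $S$.

**Lemma 3.** *For every $S\succeq0$,*
$$C_s(\mathcal E(S))\ge\inf\{f(K,S):K\in\mathcal K,\ \operatorname{rank}\bar K\le r\}.$$
*In particular, if $S=\frac1n\sum_{j=1}^nX_j$ with $X_j\succeq0$, then $C_s(\mathcal E(S))\ge\frac1n\sum_{j=1}^nC_s(X_j)$.*

*Proof:* See Appendix C. ∎

## IV. Single-Loop Water-Filling Method for Solving (1)

### A. Algorithm Description

Let $\mathcal X$ be given by (2). For each constraint we keep a balance $b_l$. In every iteration the balance is credited with $P_l$ and debited with the power used, and the constraint is priced at $k_l/b_l$. The balances resemble the virtual queues of [19]. The reciprocal price is chosen so that, by Lemma 1, water-filling never overdraws a balance.

**Algorithm 1: Single-loop water-filling**

1. Set $X_0=0$ and $b_{l,0}=P_l$ for all $l$.
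2. For $j=1,\dots,n$, compute
$$X_j=\mathrm{WF}\Big(H_e^\dagger\Sigma(X_{j-1})^{-1}H_e+\sum_l\frac{k_l}{b_{l,j-1}}W_l\Big),\qquad b_{l,j}=b_{l,j-1}+P_l-\operatorname{tr}(W_lX_j).$$
3. Output $\hat X_n=\mathcal E(S_n)$, where $S_n=\frac1n\sum_{j=1}^nX_j$.

### B. Convergence Analysis

**Theorem 4.** *For all $H_b,H_e$, all constraints (2) and all $n\ge1$, Algorithm 1 is well defined, $\hat X_n\in\mathcal X$, and*
$$C_s-C_s(\hat X_n)\le\frac1n\Big[f_e(X_n)+\sum_lk_l\ln\frac{b_{l,n}}{P_l}\Big]\le\frac{(r+\kappa)\ln(1+n)}{n}.\tag{10}$$

*Proof:* See Appendix D. ∎

The middle expression in (10) is available during the run and gives a certified stopping rule.

Let $N=\max(N_t,N_r,N_e)$, and count an eigendecomposition as $O(N^3)$ operations. Then one iteration costs $O(N^3+LN^2)$. Under joint SPC and PAPC the error is at most $3N_t\ln(1+n)/n$. Any fixed accuracy per transmit antenna is therefore reached in $O(N^3)$ operations in total, on every channel and at every signal-to-noise ratio. For comparison, one Newton step of [7], [8] costs $O(N^6)$ with dense linear algebra.

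## V. DCA and Accelerated Methods for Solving (1)

### A. Algorithm Description

Fix an integer $q\ge0$ and $X_0\in\mathcal X$. For $n\ge0$, choose a point $V_n$ such that
$$V_n\in\mathcal X,\qquad C_s(V_n)\ge\min_{[n-q]_+\le j\le n}C_s(X_j),\tag{11}$$
and let $X_{n+1}$ be a response to $\Sigma(V_n)^{-1}$.

The choice $V_n=X_n$ gives the DCA. The ADCA of [1] uses an extrapolated point when it passes the test (11), and $X_n$ otherwise. We state the feasibility requirement explicitly, since the convergence proof in [1] also uses it.

Theorem 2 suggests accelerating in $\Omega$ instead of $X$. The gradient of $g$ need not have a channel-independent Lipschitz constant, but (7) provides one in the local norm. We therefore follow the maximizers of
$$g_\mu=g-\mu h,\qquad h(\Omega)=D(\Omega,I),$$
as $\mu$ decreases. The schedule is that of short-step path following [21], with Newton's method replaced by the accelerated gradient scheme of [20]. Each gradient $\nabla g_\mu(\Omega)=\nabla g(\Omega)-\mu(I-\Omega^{-1})$ costs one response.

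**Algorithm 2: Accelerated method for (8)**

1. Set $\mu=2\sqrt r$ and $U=I$.
2. Set $\bar\Omega=Z=U$ and $\mathcal B=\{\Omega:\|\Omega-\bar\Omega\|_{\bar\Omega}\le1/2\}$.
3. For $i=1,\dots,\lfloor12\sqrt{1+1/\mu}\rfloor$, put $\theta_i=2/(i+1)$ and update in turn
$$Q\leftarrow(1-\theta_i)U+\theta_iZ,\qquad Z\leftarrow P_{\mathcal B}\Big(Z+\frac{\bar\Omega\,\nabla g_\mu(Q)\,\bar\Omega}{4(1+\mu)\theta_i}\Big),\qquad U\leftarrow(1-\theta_i)U+\theta_iZ.$$
4. If $\mu\le\epsilon/(2r)$, output a response to $U$. Otherwise divide $\mu$ by $1+1/(6\sqrt r)$ and return to Step 2.

Here $P_{\mathcal B}$ is the projection in the norm $\|\cdot\|_{\bar\Omega}$, which is a rescaling toward $\bar\Omega$.

### B. Convergence Analysis

**Theorem 5.** *Let $H_b,H_e$ be arbitrary, let $\mathcal X$ be admissible, and let $n\ge1$.*

*(a) The DCA started at $X_0=0$ satisfies*
$$C_s-C_s(X_n)\le\frac{f_e(X_n)}n\le\frac{r\ln(1+n)}n.$$

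*(b) Let $\rho=\max_{X\in\mathcal X}\lambda_{\max}(H_eXH_e^\dagger)$. From any $X_0\in\mathcal X$, every iteration obeying (11) satisfies*
$$C_s-C_s(X_n)\le\frac{2N_e\rho^2}{\lceil n/(q+1)\rceil+2}.$$
*In particular, every limit point of the ADCA is globally optimal.*

*Proof:* See Appendix E. ∎

Part (b) removes the strict concavity assumption of [1, Lemma 2], replaces critical points by global maximizers, and adds a rate. Unlike our other rates, it depends on Eve's signal-to-noise ratio $\rho$.

**Theorem 6.** *For all $H_b,H_e$, every admissible $\mathcal X$ and every $\epsilon\in(0,1]$, Algorithm 2 outputs $X\in\mathcal X$ with $C_s(X)\ge C_s-\epsilon$. It computes $O(r/\sqrt\epsilon)$ responses, where the implied constant is absolute.*

*Proof:* See Appendix F. ∎

## VI. Partial Best Response Method

### A. Algorithm Description

The PBRA of [1] starts from $K_1=I$ and repeats
$$X_j\in\arg\max_{X\in\mathcal X}f(K_j,X),\qquad K_{j+1}=\arg\min_{K\in\mathcal K}\ \langle\Psi_j,K\rangle-\ln|K|,\tag{12}$$
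where $\Psi_j=(K_j+HX_jH^\dagger)^{-1}$. The second problem has a positive definite solution in closed form [1, Lemma 4].

By (F1), $u_j=f(K_j,X_j)$ is an upper bound on $C_s$. The covariance of a saddle point, however, can have a secrecy rate well below $C_s$ [1], [8]. We leave the iteration unchanged and take as its output $\hat X_n=\mathcal E(S_n)$, where $S_n=\frac1n\sum_{j=1}^nX_j$.

### B. Convergence Analysis

**Theorem 7.** *For all $H_b,H_e$, every admissible $\mathcal X$ and all $n\ge1$, we have $\hat X_n\in\mathcal X$ and*
$$C_s(\hat X_n)\le C_s\le u_{n+1}\le C_s(\hat X_n)+\frac{r\ln(1+n)}n.\tag{13}$$

*Proof:* See Appendix G. ∎

One run of the PBRA thus brackets the capacity and provides near-optimal signaling. The outer bisection used in [1], [8] is not needed.

## VII. Worst-Case Examples

We now show that, under an SPC, the bounds of Theorems 4, 5(a) and 7 are tight up to a factor $O(\ln(1+n))$. Take $N_t=N_r=N_e=r$ and the constraint $\operatorname{tr}X\le rP$, so that $\kappa=r$.

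### A. Algorithm 1 and the DCA

Let $H_b=\sqrt a\,I$ with $a>1$, and let $H_e=I$. For both methods started at zero, Lemma 1 and Theorem 2(b) give $X_j\prec I+X_{j-1}$. Their outputs after $n$ iterations are therefore at most $nI$, and the error is at least
$$r\ln\frac{1+aP}{1+P}-r\ln\frac{1+an}{1+n}.$$
This tends to $r\ln(1+1/n)$ as $a,P\to\infty$. In particular, the DCA cannot match the worst-case rate of Algorithm 2.

### B. The PBRA

Let $H_b=H_e=I$ and $P=1$, so that $C_s=0$. Suppose $\bar K_j=c_jI$ with $0\le c_j<1$. Then
$$f(K_j,X)=\ln\Big|I+\frac{2X}{1+c_j}\Big|-\ln|I+X|,$$
and its unique maximizer is $X_j=I$. The update (12) gives $\bar K_{j+1}=c_{j+1}I$ with $0<c_{j+1}<1$ and
$$\frac1{1-c_{j+1}}-\frac1{1+c_{j+1}}=\frac{2(1+c_j)}{(1-c_j)(3+c_j)}\le\frac1{1-c_j}.$$
Since $c_1=0$, it follows that $1-c_n\ge1/n$. Hence
$$u_n-C_s=r\ln\Big(1+\frac{1-c_n}{2(1+c_n)}\Big)\ge r\ln\Big(1+\frac1{4n}\Big).$$

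## VIII. Conclusion

We have shown that secrecy rate maximization is a convex problem in the eavesdropper's weight matrix, whether or not the channel is degraded. We have also obtained channel-independent error bounds for a closed-form single-loop method, for the DCA, for an accelerated method and for the PBRA.

These are worst-case guarantees, and we report no simulations. Theorems 5–7 assume that the convex subproblems are solved exactly, and Newton methods may remain preferable at very high precision. It is open whether the logarithmic factors can be removed and whether the dependence on $r$ in Theorem 6 is optimal.

## Appendix

### A. Proof of Lemma 1

Let $A=H_b^\dagger H_b$, so that $\nabla f_b(X)=(I+AX)^{-1}A$. The optimality conditions of (3) are
$$\Gamma=(I+AX)^{-1}A+M,\qquad M\succeq0,\qquad XM=0.$$
They give $(I+AX)\Gamma=A+M$, and hence
$$(I+AX)\big(I+\Gamma(Y-X)\big)=I+(A+M)Y.$$
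The matrix $A+M$ is the enhanced channel, and $|I+(A+M)Y|\ge|I+AY|$. Taking determinants yields
$$f_b(Y)-f_b(X)\le\ln|I+\Gamma(Y-X)|.\tag{14}$$

The optimality conditions also give
$$X^{1/2}\Gamma X^{1/2}=I-(I+X^{1/2}AX^{1/2})^{-1}\prec I,$$
and this matrix has rank at most $\min(N_t,N_r)$. Stack the blocks $\Theta_i^{-1/2}G_i$ and $\Lambda^{1/2}$ into a matrix $G$, so that $\Gamma=G^\dagger G$. The matrices $GXG^\dagger$ and $X^{1/2}\Gamma X^{1/2}$ have the same nonzero eigenvalues. Thus $GXG^\dagger\prec I$, with the same rank bound. Its diagonal blocks give the first two claims.

It follows that $I+G(Y-X)G^\dagger$ is positive definite, and its determinant is $|I+\Gamma(Y-X)|$. Fischer's inequality [22, Sec. 7.8] bounds the determinant of a positive definite matrix by the product of the determinants of its diagonal blocks. Apply it in (14), and use $\ln|I+E|\le\operatorname{tr}E$ for the block of $\Lambda$. This gives (5).

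### B. Proof of Theorem 2

Let $X$ be a response to $\Omega$, and let $\mathcal P$ be the positive semidefinite cone. By admissibility, $\mathcal X=\mathcal P\cap(\mathcal X-\mathcal P)$, and the interiors of these two convex sets meet. The normal cone of $\mathcal X$ at $X$ is therefore the sum of their normal cones [23, Cor. 23.8.1]. Normals to $\mathcal X-\mathcal P$ are positive semidefinite.

Consequently there is $\Lambda\succeq0$ such that $X$ solves (3) with $\Gamma=H_e^\dagger\Omega H_e+\Lambda$, and $\langle\Lambda,Y-X\rangle\le0$ for all $Y\in\mathcal X$. For the set (2), this is $\Lambda=\sum_l\lambda_lW_l$ with the Lagrange multipliers $\lambda_l$.

Apply Lemma 1 with the single block $(G_1,\Theta_1)=(H_e,\Omega^{-1})$. It gives the last two claims of (b) and
$$f_b(Y)-f_b(X)\le\ln|\Omega^{-1}+\Sigma(Y)-\Sigma(X)|+\ln|\Omega|,\qquad Y\in\mathcal X,\tag{15}$$
where the matrix in the first determinant is positive definite.

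For positive definite $Z$ and $U$ of order $N_e$,
$$\ln|Z|\le\langle U,Z\rangle-\ln|U|-N_e,\tag{16}$$
with equality exactly when $U=Z^{-1}$. Using (16) in (15) gives
$$\psi(U,Y)\le f_b(X)+\ln|\Omega|+\langle U,\Omega^{-1}-\Sigma(X)\rangle=g(\Omega)+\langle\Omega^{-1}-\Sigma(X),U-\Omega\rangle.$$
Maximizing over $Y$ shows that $g$ has an affine majorant touching it at each $\Omega$. Hence $g$ is concave.

In the other direction, direct calculation gives
$$g(U)\ge\psi(U,X)=g(\Omega)+\langle\Omega^{-1}-\Sigma(X),U-\Omega\rangle-D(U,\Omega).\tag{17}$$
Since $D(U,\Omega)=O(\|U-\Omega\|_F^2)$ as $U\to\Omega$, the two bounds prove (a).

By (16), $\max_\Omega\psi(\Omega,X)=C_s(X)$, with the maximum attained at $\Sigma(X)^{-1}$. This proves the first claim of (b). Exchanging the two maximizations then proves (c).

For (d), put $\Omega=\Sigma(X)^{-1}$. The concave function $\psi(\Omega,\cdot)$ has gradient $\nabla C_s(X)$ at $X$, so $X$ is a response to $\Omega$. Then $\nabla g(\Omega)=0$ by (a), and (c) applies.

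### C. Proof of Lemma 3

Let $T_+$ consist of the columns of $T$ with $\phi_i>1$. Then
$$|I+A_S\Pi|=\frac{|T_+^\dagger(I+A_S)T_+|}{|T_+^\dagger T_+|},$$
and likewise for $B_S$. Hence $C_s(\mathcal E(S))=\sum_i[\ln\phi_i]_+$. This also holds if there are no such columns.

For $\eta>0$, define
$$\tilde A=(T^\dagger)^{-1}\operatorname{diag}(\max(\phi_i,1))\,T^{-1}-I+\eta I,$$
so that $\tilde A\succ A_S$ and $\tilde A\succ B_S$. Put $\tilde H=HS^{1/2}$ and take
$$\bar K=H_bS^{1/2}\tilde A^{-1}S^{1/2}H_e^\dagger,$$
which has rank at most $r$.

The matrix $K-\tilde H\tilde A^{-1}\tilde H^\dagger$ is block diagonal with positive definite blocks. Therefore $K\in\mathcal K$, and a Schur complement gives $\tilde H^\dagger K^{-1}\tilde H\prec\tilde A$. It follows that
$$f(K,S)\le\ln|I+\tilde A|-\ln|I+B_S|.$$
The right side tends to $\sum_i[\ln\phi_i]_+$ as $\eta\to0$, which proves the first claim.

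For the second claim, (F2) and (F1) give $f(K,S)\ge\frac1n\sum_jf(K,X_j)\ge\frac1n\sum_jC_s(X_j)$ for every $K\in\mathcal K$.

### D. Proof of Theorem 4

Write $\Sigma_j=\Sigma(X_j)$ and $W_l=G_l^\dagger G_l$, where $G_l$ has $k_l$ rows. Suppose that all $b_{l,j-1}$ are positive, so that the price in iteration $j$ is positive definite. Apply Lemma 1 with $\Lambda=0$ and the blocks
$$(H_e,\ \Sigma_{j-1}),\qquad\big(G_l,\ (b_{l,j-1}/k_l)I\big),\quad l=1,\dots,L.$$
It gives $\operatorname{tr}(W_lX_j)<b_{l,j-1}$, $\Sigma_j\prec I+\Sigma_{j-1}$ and $\operatorname{rank}(\Sigma_j-I)\le r$. By induction, the algorithm is well defined and, for $j\ge1$,
$$P_l<b_{l,j}\le(1+j)P_l,\qquad f_e(X_j)\le r\ln(1+j).\tag{18}$$

Summing the balance updates gives $b_{l,n}=P_l+n\big(P_l-\operatorname{tr}(W_lS_n)\big)$. By (18), $S_n\in\mathcal X$, and hence $\hat X_n\in\mathcal X$.

Now take $Y=X^*$ in (5). The arithmetic–geometric mean inequality and $\operatorname{tr}(W_lX^*)\le P_l$ bound the term of constraint $l$ by
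$$k_l\ln\frac{b_{l,j-1}+\operatorname{tr}(W_l(X^*-X_j))}{b_{l,j-1}}\le k_l\ln\frac{b_{l,j}}{b_{l,j-1}}.$$
For Eve's term, (16) with $U=\Omega^*$ gives
$$\ln|\Sigma(X^*)+\Sigma_{j-1}-\Sigma_j|\le f_e(X^*)-\langle\Omega^*,\Sigma_j-\Sigma_{j-1}\rangle.\tag{19}$$
Combining these bounds, we obtain
$$C_s-C_s(X_j)\le f_e(X_j)-f_e(X_{j-1})-\langle\Omega^*,\Sigma_j-\Sigma_{j-1}\rangle+\sum_lk_l\ln\frac{b_{l,j}}{b_{l,j-1}}.\tag{20}$$

The right side telescopes. Since $\Sigma_n\succeq\Sigma_0=I$,
$$\sum_{j=1}^n\big(C_s-C_s(X_j)\big)\le f_e(X_n)+\sum_lk_l\ln\frac{b_{l,n}}{P_l}.$$
Lemma 3 gives the first inequality in (10), and (18) gives the second.

### E. Proof of Theorem 5

(a) Write $\Sigma_j=\Sigma(X_j)$. Apply (15) with $\Omega=\Sigma_{j-1}^{-1}$, $X=X_j$ and $Y=X^*$, and then use (19). This gives (20) without its last sum. Therefore
$$\sum_{j=1}^n\big(C_s-C_s(X_j)\big)\le f_e(X_n).$$
The summands are nonincreasing, because $C_s(X_j)\ge g(\Sigma_{j-1}^{-1})\ge C_s(X_{j-1})$. This proves the first inequality. Theorem 2(b) gives $\Sigma_n\preceq(1+n)I$ and $\operatorname{rank}(\Sigma_n-I)\le r$, which proves the second.

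(b) Let $\Omega=\Sigma(V_n)^{-1}$ and $U=(1-\theta)\Omega+\theta\Omega^*$, with $\theta\in[0,1]$. By the identity in (17), the concavity of $g$ and $g(\Omega)\ge C_s(V_n)$,
$$C_s(X_{n+1})\ge\psi(U,X_{n+1})\ge g(U)-D(U,\Omega)\ge(1-\theta)C_s(V_n)+\theta C_s-D(U,\Omega).$$

Both $\Omega$ and $\Omega^*$ lie between $I/(1+\rho)$ and $I$. Hence the eigenvalues of $\Omega^{-1}U-I$ lie in $[-\theta\rho/(1+\rho),\,\theta\rho]$. The inequality $t-\ln(1+t)\le t^2/(2\min(1,1+t))$ then gives $D(U,\Omega)\le c\theta^2/2$, where $c=N_e\rho^2$. With $\delta_j=C_s-C_s(X_j)$, condition (11) yields
$$\delta_{n+1}\le(1-\theta)\max_{[n-q]_+\le j\le n}\delta_j+\frac{c\theta^2}2.$$

We show by induction on $k\ge1$ that $\delta_n\le2c/(k+2)$ for all $n>(k-1)(q+1)$. For $k=1$, take $\theta=1$. If the claim holds for $k$ and $n>k(q+1)$, then $\theta=2/(k+2)$ gives
$$\delta_n\le\frac{2c(k+1)}{(k+2)^2}\le\frac{2c}{k+3}.$$
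Taking $k=\lceil n/(q+1)\rceil$ completes the proof.

### F. Proof of Theorem 6

For $U,\Omega\succ0$, let $t_i$ be the eigenvalues of $\Omega^{-1}U-I$, and put $t=\|U-\Omega\|_\Omega=(\sum_it_i^2)^{1/2}$. Then
$$D(U,\Omega)=\sum_i\big(t_i-\ln(1+t_i)\big)\ge\frac{t^2}{2(1+t)},\tag{21}$$
$$\langle\nabla h(U)-\nabla h(\Omega),U-\Omega\rangle=\sum_i\frac{t_i^2}{1+t_i}\ge\frac{t^2}{1+t}.\tag{22}$$
If $t<1$, then $U\succeq(1-t)\Omega$, and so
$$\|E\|_U\le\|E\|_\Omega/(1-t).\tag{23}$$

*The path.* The function $g$ is concave and bounded above, and $h$ is strictly convex with compact sublevel sets. Thus $g_\mu$ has a unique maximizer $\Omega_\mu$. With $X$ a response to $\Omega_\mu$, the condition $\nabla g=\mu\nabla h$ reads
$$(1+\mu)(\Omega_\mu^{-1}-I)=H_eXH_e^\dagger.$$
Theorem 2(b) now gives
$$0\preceq I-\Omega_\mu\prec\frac{I}{1+\mu},\qquad\operatorname{rank}(I-\Omega_\mu)\le r.\tag{24}$$
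In particular, for every Hermitian $E$,
$$|\langle\nabla h(\Omega_\mu),E\rangle|\le\|I-\Omega_\mu\|_F\,\|E\|_{\Omega_\mu}\le\sqrt r\,\|E\|_{\Omega_\mu}.\tag{25}$$
By the concavity of $g$ and (24),
$$C_s-g(\Omega_\mu)\le\mu\langle\Omega_\mu^{-1}-I,\Omega_\mu-\Omega^*\rangle\le\mu\operatorname{tr}(I-\Omega_\mu)\le\mu r.\tag{26}$$

Next let $\mu/\mu'=1+1/(6\sqrt r)$, $E=\Omega_{\mu'}-\Omega_\mu$ and $t=\|E\|_{\Omega_\mu}$. The concavity of $g$ gives $\langle\mu'\nabla h(\Omega_{\mu'})-\mu\nabla h(\Omega_\mu),E\rangle\le0$. By (22) and (25), this implies $t^2/(1+t)\le t/6$. Therefore
$$\|\Omega_{\mu'}-\Omega_\mu\|_{\Omega_\mu}\le1/5.\tag{27}$$

*One stage.* Suppose that $\Omega_\mu\in\mathcal B$ in Step 2, and write $\|\cdot\|=\|\cdot\|_{\bar\Omega}$. All points generated in Step 3 lie in $\mathcal B$. By (23), the Hessian of $h$ on $\mathcal B$ is at most $4\|\cdot\|^2$.

Let $\ell_i$ be the tangent plane of $g_\mu$ at the point $Q_i$ of step $i$, and put $\beta=4(1+\mu)$. Since $D$ is the Bregman divergence of $h$, (7) shows that on $\mathcal B$,
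$$\ell_i-\tfrac\beta2\|\cdot-Q_i\|^2\le g_\mu\le\ell_i.$$
As $U_i-Q_i=\theta_i(Z_i-Z_{i-1})$, we obtain
$$g_\mu(U_i)\ge(1-\theta_i)g_\mu(U_{i-1})+\theta_i\Big[\ell_i(Z_i)-\tfrac{\beta\theta_i}2\|Z_i-Z_{i-1}\|^2\Big].$$

The bracket is a $\beta\theta_i$-strongly concave function of $Z_i$, and Step 3 maximizes it over $\mathcal B$. Put $d_i=\|Z_i-\Omega_\mu\|$ and $\delta_i=g_\mu(\Omega_\mu)-g_\mu(U_i)\ge0$. Comparing the bracket with its value at $\Omega_\mu$ gives
$$\delta_i\le(1-\theta_i)\delta_{i-1}+\tfrac{\beta\theta_i^2}2(d_{i-1}^2-d_i^2).$$
Divide by $\theta_i^2$ and sum, using $\theta_1=1$, $(1-\theta_i)/\theta_i^2\le1/\theta_{i-1}^2$ and $d_0\le1/2$. After the $k$ steps of the stage,
$$\delta_k\le\frac{2(1+\mu)}{(k+1)^2}\le\frac\mu{72}.$$

The concavity of $g$ and $\nabla g_\mu(\Omega_\mu)=0$ give $\delta_k\ge\mu D(U_k,\Omega_\mu)$. By (21),
$$\|U_k-\Omega_\mu\|_{\Omega_\mu}\le1/5.\tag{28}$$
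Together, (23), (27) and (28) yield $\|\Omega_{\mu'}-U_k\|_{U_k}\le(2/5)/(4/5)=1/2$. The hypothesis $\Omega_\mu\in\mathcal B$ therefore passes to the next stage. It holds in the first stage because (24) gives $\|\Omega_\mu-I\|_F\le\sqrt r/(1+2\sqrt r)<1/2$.

*Accuracy and cost.* In the last stage, the convexity of $h$ together with (25), (26) and (28) gives
$$g(U_k)=g(\Omega_\mu)-\delta_k+\mu\big(h(U_k)-h(\Omega_\mu)\big)\ge C_s-\mu\Big(r+\frac1{72}+\frac{\sqrt r}5\Big)\ge C_s-\epsilon.$$
By Theorem 2(b), the output has at least this secrecy rate.

There are $O(\sqrt r\ln(2r/\epsilon))$ stages, and each uses at most $12+12\mu^{-1/2}$ responses. The values $\mu^{-1/2}$ form a geometric sequence with ratio $(1+1/(6\sqrt r))^{1/2}$ and last term $O(\sqrt{r/\epsilon})$. Their sum is $O(r/\sqrt\epsilon)$, and so is the total count.

### G. Proof of Theorem 7

The convexity of $\mathcal X$ gives $S_n\in\mathcal X$, and admissibility gives $\hat X_n\in\mathcal X$. Only the last inequality of (13) remains to be proved. Define
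$$m_j(K)=u_j+\ln|K_j|+\langle\Psi_j,K-K_j\rangle-\ln|K|.$$

By (F2), $f(K,X)+\ln|K|$ lies below its tangent plane at $(K_j,X_j)$. The term of this plane that is linear in $X-X_j$ is nonpositive on $\mathcal X$, by the optimality of $X_j$. Hence $f(K,X)\le m_j(K)$ on $\mathcal K\times\mathcal X$, and
$$u_{j+1}\le m_j(K_{j+1})\le m_j(K_j)=u_j.$$

The set $\mathcal K$ is open in its affine hull, and $K_{j+1}$ minimizes $m_j$ on it. Thus $m_j(K)=m_j(K_{j+1})+D(K,K_{j+1})$ for all $K\in\mathcal K$. On the other hand, (F3) gives
$$m_j(K)=u_j+\langle\Psi_j-K_j^{-1},K-K_j\rangle+D(K,K_j)\le f(K,X_j)+D(K,K_j).$$
It follows that
$$u_{j+1}\le f(K,X_j)+D(K,K_j)-D(K,K_{j+1}).$$
Average over $j=1,\dots,n$. Since $u_j$ is nonincreasing, $f$ is concave in $X$, and $D(K,I)=-\ln|K|$, we obtain
$$u_{n+1}\le f(K,S_n)-\tfrac1n\ln|K|,\qquad K\in\mathcal K.\tag{29}$$

Now fix $K\in\mathcal K$ with $\operatorname{rank}\bar K\le r$. Its eigenvalues are $1\pm s_i$ for $i=1,\dots,r$, with $0\le s_i<1$, and the others equal one. For $0<t<1$, the matrix $K^{(t)}=tK+(1-t)I\in\mathcal K$ has the corresponding eigenvalues $1\pm ts_i$.

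Let $K'$ have the same eigenvectors, with corresponding eigenvalues $1+s_i$ and $1-ts_i$. Then $K'\succeq K^{(t)}$ and $K'\succeq K$. The formula defining $f$ makes sense for every positive definite first argument and is nonincreasing in it. Therefore
$$f(K^{(t)},S_n)\le f(K',S_n)+\ln\frac{|K'|}{|K^{(t)}|}\le f(K,S_n)+r\ln\frac2{1+t}.$$
Also $-\ln|K^{(t)}|\le-r\ln(1-t^2)$. Applying (29) to $K^{(t)}$ with $t=n/(n+2)$ gives
$$u_{n+1}-f(K,S_n)\le\frac rn\ln\Big[\Big(1+\frac1{n+1}\Big)^{n+2}\frac{n+1}4\Big]\le\frac{r\ln(1+n)}n,$$
because $(1+1/m)^{m+1}\le4$ for $m\ge1$. Taking the infimum of $f(K,S_n)$ over such $K$ and applying Lemma 3 completes the proof.
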